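# Quantum Lifted Algorithms for First-Order Model Sampling with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted counting algorithms rely on auxiliary predicates with negative weights, whereas exact lifted samplers require all weights to be non-negative. Yet once the auxiliary predicates are summed out, every structure $\mathcal A$ on the remaining predicates has a marginal weight $W(\mathcal A)$, and $|W(\mathcal A)|^p$ defines a distribution. For which $p$ can this distribution be sampled in time polynomial in the domain size?

We answer this question for two-variable logic with counting quantifiers and cardinality constraints, with a fixed sentence and fixed weights in $\mathbb Q(\mathrm i)$. If $p$ is a positive even integer, a quantum version of domain recursion samples the distribution exactly, with a detectable failure of probability at most $1/5$. We complement this with lower bounds for a single universally quantified sentence with weights $\pm1$. They apply to samplers that achieve error $\varepsilon$ in worst-case time polynomial in the domain size and $\log(1/\varepsilon)$. A classical sampler for any $p\ge0$ would collapse the polynomial hierarchy. A quantum sampler for any $p\ge 0$ other than a positive even integer would collapse the counting hierarchy. Unconditionally, exact classical domain recursion for this sentence must carry quadratically many bits between steps, while our algorithm carries linearly many qubits.

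## 1. Introduction

*Weighted first-order model sampling* (WFOMS) asks for a random model of a sentence over a domain of size $n$, with probability proportional to its weight. Wang, Pu, Wang and Kuželka [1] solved it in time polynomial in $n$ for $\mathbf C^2$, the two-variable fragment with counting quantifiers, even under cardinality constraints. Their method, *domain recursion*, generates the facts about one element and then removes that element from the problem.

The corresponding counting results were obtained differently. Negative weights reduce counting for $\mathbf C^2$ to counting for the universally quantified fragment $\mathbf{UFO}^2$ [2, 3]. Wang et al. set these reductions aside, because a model of negative weight has no probability. They list negative weights among the directions for future work, without formulating a sampling problem for them.

The reductions themselves suggest a formulation. Let $\Gamma_{\rm graph}$ be the $\mathbf{UFO}^2$ sentence saying that $E$ is symmetric and irreflexive. Skolemization turns the working example of [1], graphs without isolated vertices, into
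$$\Gamma_{\rm graph}\land\forall x\forall y:\ E(x,y)\Rightarrow S(x),$$
where a false $S$-atom has weight $-1$ and all other weights are $1$. After summing over the interpretations of $S$, a graph has weight $0$ if it has an isolated vertex and weight $1$ otherwise. So it still makes sense to sample the *reduct* to $E$. Now keep the weights and add one literal:
$$\Gamma_\chi:=\Gamma_{\rm graph}\land\forall x\forall y:\ E(x,y)\Rightarrow S(x)\lor S(y).\tag{1}$$
The vertices outside $S$ must form an independent set, so a graph $G$ has marginal weight
$$\chi(G):=\sum_{I\text{ independent in }G}(-1)^{|I|}.$$
Up to sign, this is the reduced Euler characteristic of the independence complex of $G$. With two copies of $S$ the marginal weight becomes $\chi(G)^2$. This defines a distribution under which the probability of any fixed $\mathbf C^2$ query is computable in polynomial time [3]. Can it be sampled?

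More generally, let $W(\mathcal A)$ be the total weight of the models with reduct $\mathcal A$. We study the problem of sampling $\mathcal A$ with probability proportional to $|W(\mathcal A)|^p$. The problem of [1] with rational weights is a special case both for $p=1$ and for $p=2$. Our results are as follows.

- **Even exponents are liftable on a quantum computer** (Theorem 1). For every $\mathbf C^2$ sentence with cardinality constraints, all weights in $\mathbb Q(\mathrm i)$ and every $p\in\{2,4,6,\dots\}$, there is an exact polynomial-time quantum sampler over a fixed finite gate set. It may report failure, with probability at most $1/5$.
- **No exponent is classically liftable, unless $\mathsf{PH}=\mathsf{AM}$** (Theorem 2). This holds already for $\Gamma_\chi$.
- **Exact classical domain recursion needs $\Omega(n^2)$ bits of memory for $\Gamma_\chi$** (Theorem 3). This needs no assumption. The quantum recursion carries $O(n)$ qubits.
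- **No other exponent is liftable on a quantum computer, unless $\mathsf{CH}=\mathsf{PP}$** (Theorem 4). This again holds for $\Gamma_\chi$.

Theorems 2 and 4 concern worst-case polynomial-time samplers that are exact or achieve exponentially small error.

The algorithm is the main contribution. A classical recursion commits to the auxiliary facts as it proceeds, which rules out cancellation. Ours keeps them in superposition and erases them one element at a time. The erasure is governed by an exponentially large Gram matrix, which has a polynomial-size description because the elements are exchangeable.

Section 2 gives the background and Section 3 defines the problem. Section 4 presents the algorithm. Sections 5 and 6 prove the classical and quantum lower bounds. Sections 7 to 9 discuss their scope, related work and open problems.

## 2. Preliminaries

### 2.1 Logic, Types and Tables

We follow the notation of [1]. Predicates are unary or binary, and the domain is $[n]$. A *cardinality constraint* $\Upsilon$ is a fixed Boolean combination of comparisons between numbers $|P|$ of true atoms and integer bounds. The bounds may be part of the input. The weight $\langle w,\bar w\rangle(\mu)$ of a structure $\mu$ has a factor $w(P)$ for each true $P$-atom and a factor $\bar w(P)$ for each false one. The reduct of $\mu$ to a vocabulary $\mathcal V$ is written $\langle\mu\rangle_{\mathcal V}$.

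The *1-type* $\tau_i$ of an element $i$ lists the truth values of the atoms that mention only $i$. The *2-table* $\pi_{i,j}$ lists those of the atoms that mention both $i$ and $j$. Exchanging the two elements turns a 2-table $\pi$ into $\pi^\top$. We call $(\tau_t,\pi_{1,t},\dots,\pi_{t-1,t})$ the *row* of the element $t$. A structure is the same thing as a list of $n$ rows.

The *configuration* of an ordered partition is the vector of the sizes of its parts. The set $\mathcal T_{t,m}$ of configurations of $m$-part partitions of $[t]$ has $\binom{t+m-1}{m-1}$ members.

### 2.2 Quantum Circuits

Our gates are NOT, $\mathrm{diag}(1,\mathrm i)$ and
$$\tilde H=\tfrac{1+\mathrm i}{2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
each with at most two controls. All their entries lie in $\frac12\mathbb Z[\mathrm i]$. Circuits over these gates can be inverted and controlled exactly, and they can perform reversible classical computation. On any fixed number of qubits, at least two, they approximate every unitary up to a global phase [6]. A circuit achieving error $\varepsilon$ can be found in time $\mathrm{polylog}(1/\varepsilon)$ [6, 7].

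A circuit $C$ with ancilla qubits *encodes* the operator $B=(\langle0|\otimes I)\,C\,(|0\rangle\otimes I)$. To use it, we run $C$ with the ancillas set to zero and then measure them. The run *succeeds* if they are all zero. On a unit vector $u$ this happens with probability $\|Bu\|^2$ and leaves a state proportional to $Bu$. For operators, $\|\cdot\|$ is the operator norm.

We use *oblivious amplitude amplification* in the following form [8, 9].

**Fact 1.** Let $j$ be odd, and write $\sin(j\arcsin s)=sP(s^2)$, where $P$ is an integer polynomial. If $C$ encodes $B$, then a circuit consisting of $j$ uses of $C$ or $C^{-1}$, interleaved with reflections about the all-zero ancilla state, encodes $B\,P(B^\dagger B)$. This operator has the singular vectors of $B$, with each singular value $s$ replaced by $\sin(j\arcsin s)$.

### 2.3 Counting Classes

$\mathsf{GapP}$ consists of the differences of two $\#\mathsf P$ functions. It is closed under subtraction, multiplication and exponentially long sums [10]. The languages $\{x:g(x)>0\}$ and $\{x:g(x)=0\}$ with $g\in\mathsf{GapP}$ form the classes $\mathsf{PP}$ and $\mathsf{C_=P}$, respectively. The counting hierarchy $\mathsf{CH}$ is the union of $\mathsf{PP},\mathsf{PP}^{\mathsf{PP}},\dots$.

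**Fact 2** (Toda and Ogiwara [11]). $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{C_=P}$. By complementation, $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{coC_=P}$.

**Fact 3** (Torán [12]). For every $\mathcal L\in\mathsf{PP}^{\mathsf{PP}}$ there are $g\in\mathsf{GapP}$, a polynomial $m$ and a polynomial-time integer function $\vartheta$ such that
$$x\in\mathcal L\iff\#\{y\in\{0,1\}^{m(|x|)}:g(x,y)=0\}\ge\vartheta(x).$$

The more familiar form of Fact 3 has the condition $g(x,y)>0$. Including the positive value of $g$ in $y$ gives the form above.

## 3. Model Sampling with Negative Weights

Fix a sentence $\Gamma$, a cardinality constraint $\Upsilon$, weights $w,\bar w$ in $\mathbb Q(\mathrm i)$, and a set $\mathcal V$ of *visible* predicates. The other predicates are *hidden*.

**Definition 1 ($p$-WFOMS).** The *marginal weight* of a $\mathcal V$-structure $\mathcal A$ over $[n]$ is
$$W(\mathcal A):=\sum_{\mu\models\Gamma\land\Upsilon,\ \langle\mu\rangle_{\mathcal V}=\mathcal A}\langle w,\bar w\rangle(\mu).$$
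For a fixed real $p\ge0$, the $p$-WFOMS problem is to generate $\mathcal A$ with probability
$$\mathbb P_p[\mathcal A]=\frac{|W(\mathcal A)|^p}{\sum_{\mathcal A'}|W(\mathcal A')|^p}.$$
We assume that $W$ is not identically zero. We set $|0|^p=0$ also for $p=0$, so that $\mathbb P_0$ is uniform on the support of $W$.

**Definition 2 (Lifted samplers).** An *exact lifted sampler* runs in worst-case time polynomial in $n$ and reports failure with probability at most $1/2$. Conditioned on not failing, its output has distribution $\mathbb P_p$. A *high-precision lifted sampler* takes a further input $r$, runs in worst-case time polynomial in $n$ and $r$, and has total variation error at most $2^{-r}$.

A classical sampler uses fair coins. A quantum sampler is a circuit constructed by a deterministic polynomial-time algorithm. Allowing failure is the convention of Jerrum, Valiant and Vazirani [5]. An exact sampler yields a high-precision one by trying up to $r$ times. We prove the upper bound for exact samplers and the time lower bounds for high-precision samplers.

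**Remark 1.** WFOMS with non-negative rational weights is the case $p=1$ with every predicate visible. It also reduces to the case $p=2$. Write $w(P)=u_1^2+\dots+u_4^2$ and $\bar w(P)=u_5^2+\dots+u_8^2$ with rational $u_j$. Add visible predicates $P_1,\dots,P_8$ of the same arity as $P$, with $w(P_j)=u_j$ and $\bar w(P_j)=1$, and reset both weights of $P$ to $1$. Require that exactly one $P_j$ holds on each tuple and that $P\Leftrightarrow P_1\lor\dots\lor P_4$. Forgetting the $P_j$ after sampling gives the original distribution.

**Example 1.** Let $E$ be visible. Require a hidden predicate $R$ to be a permutation, and define a hidden predicate $N$ by $N(x,y)\Leftrightarrow R(x,y)\land E(x,y)$. Let $w(N)=-1$ and let all other weights be $1$. Then $p$-WFOMS asks for a matrix with entries $\pm1$, with probability proportional to the $p$-th power of the absolute value of its permanent.

## 4. $\mathbf C^2$ is Quantum Sampling Liftable for Even Exponents

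**Theorem 1.** *Let $\Gamma$ be a $\mathbf C^2$ sentence, $\Upsilon$ a cardinality constraint and $\mathcal V$ any set of visible predicates, and let the weights lie in $\mathbb Q(\mathrm i)$. For every positive even integer $p$, the $p$-WFOMS problem has an exact quantum lifted sampler with failure probability at most $1/5$. The sampler outputs one row at a time and carries $O(n)$ qubits from one row to the next.*

For $p=2$ we prove more. If the rows are left unmeasured, a successful run prepares exactly the normalization of
$$\psi:=\sum_{\mathcal A}W(\mathcal A)\,|\mathcal A\rangle .$$

### 4.1 A Working Example

Consider $\Gamma_\chi$. For $I\subseteq[t]$, let $\psi_I$ be the sum of the basis vectors $|G\rangle$ over the graphs on $[t]$ in which $I$ is independent. For $t=n$ we have $\psi=\sum_I(-1)^{|I|}\psi_I$.

It is easy to prepare a multiple of $\sum_I(-1)^{|I|}|I\rangle\otimes\psi_I$. However, nothing cancels while the first register is present. Nor can that register be uncomputed from the graph, since a graph has many independent sets.

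We therefore look at the inner products. For $I,J\subseteq[t]$,
$$\langle\psi_I|\psi_J\rangle=2^{\binom t2-\binom{|I|}2-\binom{|J|}2+\binom{|I\cap J|}2}.$$
They form a $2^t\times2^t$ matrix $Q$ described by only $O(t^3)$ numbers. The $t$-qubit vectors $Q^{1/2}|I\rangle$ have the same inner products as the $\psi_I$. They can thus stand in for the part of the graph that has not yet been generated.

Now $\psi_I$ is the tensor product of the vector $\psi_{I\setminus\{t\}}$ on $[t-1]$ and a vector for the row of $t$. Send the stand-in for $\psi_I$ to the stand-in for $\psi_{I\setminus\{t\}}$ tensored with this row vector. This map preserves inner products, so it extends to an isometry on the span of the stand-ins. It also treats the elements $1,\dots,t-1$ symmetrically. We show that this symmetry gives it a small circuit, and that the irrational square root can be avoided without any error in the output.

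### 4.2 Spin Form

We first put all hidden information on single elements. Let $U$ and $\Pi$ be the sets of 1-types and 2-tables over $\mathcal V$.

**Lemma 1.** *There is a finite set $\Omega$ of* spins*, depending only on $\Gamma$, with the following property. In time polynomial in $n$ one can compute a list of numbers $c_k$ and functions $a_k$ on $\Omega\times U$ and $b_k$ on $\Omega\times\Omega\times\Pi$, for $k\in[K]$, with values in $\mathbb Q(\mathrm i)$, such that $b_k(s,s',\pi)=b_k(s',s,\pi^\top)$ and*
$$W(\mathcal A)=\sum_{k\in[K]}c_k\sum_{\sigma\in\Omega^n}\ \prod_{i}a_k(\sigma_i,\tau_i)\prod_{i<j}b_k(\sigma_i,\sigma_j,\pi_{i,j})\tag{2}$$
*for every $\mathcal V$-structure $\mathcal A$ with 1-types $\tau_i$ and 2-tables $\pi_{i,j}$.*

This is a version of the counting reductions of [2, 3] that holds for each reduct separately. It is proved in Appendix A.

### 4.3 Invariant Operators

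Let $d\ge4$ be a fixed power of two and let $K'$ be a power of two. An operator $X$ on $\mathbb C^{K'}\otimes(\mathbb C^d)^{\otimes t}$ is *invariant* if it commutes with all permutations of the last $t$ factors. Equivalently, $\langle k,\sigma|X|k',\sigma'\rangle$ depends only on $k$, $k'$ and the configuration of the partition of $[t]$ by the value of $(\sigma_i,\sigma'_i)$. Put
$$D:=|\mathcal T_{t,d^2}|,\qquad\Lambda:=4K'^2D.$$
An invariant operator is given to an algorithm as the list of these $K'^2D$ entries, which must lie in $\mathbb Q(\mathrm i)$.

Products of invariant operators can be computed in polynomial time. In the sum defining an entry of $XY$, group the terms by the middle index in $[K']$ and by a configuration in $\mathcal T_{t,d^3}$. The size of each group is a product of multinomial coefficients. Left multiplication by $X$ is therefore an explicit matrix of order $K'^2D$, with the same minimal polynomial as $X$. Hence we can also compute that minimal polynomial, and evaluate given polynomials at $X$, in polynomial time.

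We need two further operations. Their proofs are in Appendix B.

**Lemma 2.** *Given a positive semidefinite invariant operator $Q$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a Hermitian invariant operator $F$ with*
$$(1-\delta)^2Q\preceq F^2\preceq(1+\delta)^2Q,$$
*together with its exact pseudoinverse $F^+$.*

**Lemma 3.** *Let $\eta\le1/(10\Lambda)$ be a positive rational. Given an invariant operator $X\neq0$ whose non-zero singular values lie in $[1-\eta,1+\eta]$, one can construct in polynomial time a circuit that encodes exactly $\theta X$, for some $\theta\ge1-9\eta\Lambda$.*

The exactness in Lemma 3 means that approximation errors will affect only the probability of failure.

### 4.4 Quantum Domain Recursion

Define the space of spins of the first $t$ elements and the space of rows of $t$ by
$$\mathcal H_t:=\mathbb C^K\otimes(\mathbb C^\Omega)^{\otimes t},\qquad\mathcal R_t:=\mathbb C^U\otimes(\mathbb C^\Pi)^{\otimes(t-1)}.$$
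Write $|a_k(s)\rangle=\sum_\tau a_k(s,\tau)|\tau\rangle$ and $|b_k(s,s')\rangle=\sum_\pi b_k(s,s',\pi)|\pi\rangle$. Removing the element $t$ is the linear map $T_t:\mathcal H_t\to\mathcal H_{t-1}\otimes\mathcal R_t$ given by
$$T_t|k,\sigma_1,\dots,\sigma_t\rangle=|k,\sigma_1,\dots,\sigma_{t-1}\rangle\otimes|a_k(\sigma_t)\rangle\otimes\bigotimes_{i<t}|b_k(\sigma_i,\sigma_t)\rangle.$$
Removing all elements is the map $M_t:\mathcal H_t\to\mathcal R_1\otimes\dots\otimes\mathcal R_t$ given by
$$M_0|k\rangle=1,\qquad M_t=(M_{t-1}\otimes I)\,T_t.\tag{3}$$
With $v:=\sum_{k,\sigma}c_k|k,\sigma\rangle\in\mathcal H_n$, equation (2) says that $\psi=M_nv$.

The maps $T_t$ can be far from isometries. We correct them using the Gram matrices $Q_t:=M_t^\dagger M_t$, whose entries are
$$\langle k,\sigma|Q_t|k',\sigma'\rangle=\prod_{i\le t}\langle a_k(\sigma_i)|a_{k'}(\sigma'_i)\rangle\prod_{i<j\le t}\langle b_k(\sigma_i,\sigma_j)|b_{k'}(\sigma'_i,\sigma'_j)\rangle.$$
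By the symmetry of $b_k$, exchanging $i$ and $j$ in a factor of the second product only reindexes its sum by $\pi\mapsto\pi^\top$. So $Q_t$ commutes with all permutations of $[t]$, and its entries are computable in polynomial time.

To apply Section 4.3, we store the data in separate binary fields. When $t$ is removed, the first tensor factor has fields for $(k,\sigma_t,\tau_t)$, and the factor of each $i<t$ has fields for $(\sigma_i,\pi_{i,t})$. Unused fields are zero. Both $\mathcal H_t$ and $\mathcal H_{t-1}\otimes\mathcal R_t$ are then coordinate subspaces of $\mathbb C^{K'}\otimes(\mathbb C^d)^{\otimes(t-1)}$, with $K'=O(K)$ and $d$ constant. When all $t$ elements are treated alike, we regard $\mathcal H_t$ in the same way as a subspace of $\mathbb C^{K'}\otimes(\mathbb C^d)^{\otimes t}$. Operators are extended by zero outside these subspaces.

Let $\delta\le1/3$, let $F_t$ be obtained from $Q_t$ by Lemma 2, and define
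$$X_t:=(F_{t-1}\otimes I)\,T_t\,F_t^+\qquad(1\le t\le n).\tag{4}$$

**Lemma 4.** *The operators $X_t$ have the following properties.*

1. *$X_tF_t=(F_{t-1}\otimes I)T_t$.*
2. *$X_t$ vanishes on $\ker F_t$, and it multiplies the norm of each vector in $\operatorname{im}F_t$ by a factor in $[1-3\delta,1+3\delta]$.*
3. *$X_t$ is invariant under permutations of $[t-1]$ and is computable in polynomial time.*

*Proof.* Let $u\in\mathcal H_t$. By Lemma 2, $\|(F_{t-1}\otimes I)T_tu\|$ lies between $1-\delta$ and $1+\delta$ times $\|(M_{t-1}\otimes I)T_tu\|$, which equals $\|M_tu\|$ by (3). The same bounds hold for $\|F_tu\|$.

In particular, $(F_{t-1}\otimes I)T_t$ vanishes on $\ker F_t$. Since $F_t^+F_t$ is the orthogonal projection onto $(\ker F_t)^\perp$, the first claim follows.

If $F_tu\ne0$, the ratio $\|X_tF_tu\|/\|F_tu\|$ therefore lies between $\frac{1-\delta}{1+\delta}\ge1-3\delta$ and $\frac{1+\delta}{1-\delta}\le1+3\delta$. Also $F_t^+$ vanishes on $\ker F_t$. This gives the second claim.

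Each of the three factors in (4) is invariant under permutations of $[t-1]$ and has computable entries. This gives the third. ∎

The first property holds exactly, although $F_t$ is only an approximate square root.

### 4.5 Sampling Algorithm

Let $\Lambda$ be the quantity of Section 4.3 for $t=n$. It bounds the corresponding quantity for every smaller $t$. Put $\eta=1/(100(n+1)\Lambda)$ and $\delta=\eta/3$.

Since $\psi\ne0$, we have $F_nv\ne0$. The rational number $\|F_nv\|^2$ is a sum over configurations, so we can find a rational $\rho$ with $\rho\|F_nv\|\in[1-\eta,1+\eta]$. The operator
$$X_{n+1}:=\rho\,|F_nv\rangle\langle0|$$
is invariant under permutations of $[n]$, and its only non-zero singular value is $\rho\|F_nv\|$.

> **Algorithm 1: QuantumDomainRecursion**
>
> 1. Compute the spin form (2), the operators $F_0,\dots,F_n$ and the operators $X_1,\dots,X_{n+1}$.
> 2. By Lemma 3, construct a circuit $C_t$ encoding a multiple of each $X_t$.
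> 3. Run $C_{n+1}$ on $|0\rangle$. Report failure if it does not succeed.
> 4. For $t=n,n-1,\dots,1$:
>    - Run $C_t$ on the register $\mathcal H_t$. Report failure if it does not succeed.
>    - Measure the new register $\mathcal R_t$ to obtain the row of $t$.
> 5. Return the structure with these rows.

*Proof of Theorem 1.* Let $p=2$ first. By Lemmas 1 to 4, the algorithm runs in polynomial time. Between two iterations it keeps only $\mathcal H_t$, which occupies $O(\log K+t)=O(n)$ qubits. No gate acts on a row after its creation, so for the analysis we may postpone the measurements of the rows to the end.

Define $\phi_n=v$ and $\phi_{t-1}=(T_t\otimes I)\phi_t$. We claim that after successful runs of $C_{n+1},\dots,C_{t+1}$, the unnormalized state is a non-zero multiple of $(F_t\otimes I)\phi_t$. For $t=n$ this is the definition of $X_{n+1}$, and Lemma 4(1) gives the step from $t$ to $t-1$.

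The state on which $C_t$ acts thus lies in $\operatorname{im}F_t\otimes\mathcal R_{t+1}\otimes\dots\otimes\mathcal R_n$. By Lemmas 3 and 4(2), each of the $n+1$ runs multiplies the norm by at least $(1-9\eta\Lambda)(1-\eta)\ge1-10\eta\Lambda$. All of them succeed with probability at least
$$(1-10\eta\Lambda)^{2(n+1)}\ge1-20(n+1)\eta\Lambda=4/5.$$

Finally, $Q_0=|\mathbf 1\rangle\langle\mathbf 1|$, where $\mathbf 1$ is the all-ones vector in $\mathbb C^K$. The Hermitian operator $F_0$ has the same kernel, so it is a non-zero multiple of $|\mathbf 1\rangle\langle\mathbf 1|=|\mathbf 1\rangle M_0$. By (3), the final state is a non-zero multiple of
$$\mathbf 1\otimes(M_0\otimes I)\phi_0=\mathbf 1\otimes M_nv=\mathbf 1\otimes\psi.$$
Measuring the rows gives exactly $\mathbb P_2$.

For $p=2\ell$, conjoin $\ell$ copies of $\Gamma\land\Upsilon$ that share the visible predicates and have disjoint hidden predicates. Raise the visible weights to the power $\ell$. The new marginal weight is $W^\ell$, and the case $p=2$ applies. ∎

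## 5. $\mathbf{UFO}^2$ with Negative Weights is Classically Hard

In this section and the next, we use the sentence $\Gamma_\chi$ of (1) with $\mathcal V=\{E\}$. Thus $\mathbb P_p[G]=|\chi(G)|^p/Z_n$, where $Z_n$ is the normalizing constant. We have $|\chi(G)|\le2^n$, and the complete graph has $\chi=1-n$. Hence
$$1\le Z_n\le2^{n^2+\lceil p\rceil n}\qquad(n\ge2).\tag{5}$$

### 5.1 A Lower Bound on Time

**Theorem 2.** *Let $p\ge0$ be real. If $p$-WFOMS on $\Gamma_\chi$ has a classical high-precision lifted sampler, then $\mathsf{PH}=\mathsf{AM}$.*

We first show that $\chi$ realizes every $\mathsf{GapP}$ function up to sign. The construction adds a sign gadget to the known reduction from $\#\mathrm{SAT}$ to Euler characteristics [13].

**Lemma 5.** *For each $g\in\mathsf{GapP}$ there is a polynomial $n_0$ such that, given $x$ and $n\ge n_0(|x|)$ in unary, one can construct in polynomial time a graph $G$ on $[n]$ with $|\chi(G)|=|g(x)|$.*

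*Proof.* The parsimonious Cook–Levin reduction gives a CNF formula with $m$ variables, one of them called $z$, such that $g(x)$ is the number of satisfying assignments with $z$ true minus the number with $z$ false. Add the clause $u\lor\neg u$ for every variable $u$.

Create a vertex for each literal, and join complementary literals. Create a vertex for each clause, and join it to its literals. Add two more vertices that form a triangle with the literal $z$.

Fix the set $J$ of literal vertices in an independent set, and sum the signs over the choices for all other vertices. This sum factorizes. A clause vertex contributes $1$ if $J$ meets the clause and $1-1=0$ otherwise. The two triangle vertices contribute $1$ if $z\in J$ and $1-2=-1$ otherwise. So exactly the satisfying assignments $J$ survive, each with $|J|=m$, and $\chi(G)=(-1)^mg(x)$.

Finally, $\chi$ is multiplicative over components, and the paths on two and on three vertices both have $\chi=-1$. We can therefore add any number of vertices other than one without changing $|\chi|$. ∎

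*Proof of Theorem 2.* Let $g\in\mathsf{GapP}$, and construct $G$ from $x$ by Lemma 5. Put $s=n^2+\lceil p\rceil n$ and run the sampler with $r=s+2$. If $g(x)=0$, it outputs $G$ with probability at most $2^{-r}$. If $g(x)\ne0$, then by (5) it outputs $G$ with probability at least $2^{-s}-2^{-r}=3\cdot2^{-r}$.

The coin sequences that lead to $G$ are recognizable in polynomial time. The set lower bound protocol of Goldwasser and Sipser [14] distinguishes the two cases, so $\mathsf{coC_=P}\subseteq\mathsf{AM}$. By Fact 2, $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{AM}=\mathsf{AM}$. ∎

Taking two copies of $S$ shows that it does not help to promise a non-negative marginal weight.

**Corollary 1.** *There is a $\mathbf{UFO}^2$ sentence with weights $\pm1$ and $W\ge0$ for which $1$-WFOMS has an exact quantum lifted sampler, but has no classical high-precision lifted sampler unless $\mathsf{PH}=\mathsf{AM}$.*

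Nor is the hardness specific to the weight $-1$.

**Proposition 1.** *Give $\Gamma_\chi$ the weight $\bar w(S)=\lambda\in\mathbb Q(\mathrm i)$. If $\lambda$ is real and non-negative, then $2$-WFOMS has a classical high-precision lifted sampler. For every other $\lambda$, such a sampler implies $\mathsf{PH}=\mathsf{BPP}^{\mathsf{NP}}$.*

*Proof.* Now $W(G)=\sum_I\lambda^{|I|}$ is the independence polynomial. For $\lambda\ge0$, take two copies of $S$ and apply the sampler of [1], rounding the probabilities of its polynomially many choices.

For other $\lambda$ we use [15, Theorem 1]. It states that approximating $|W(G)|$ within a factor $1.01$, whenever it is non-zero, is $\#\mathsf P$-hard on graphs of maximum degree $\Delta\ge3$, provided $\lambda$ lies outside $\mathbb R_{\ge0}$ and outside $\{z/(1-z)^\Delta:|z|\le1/(\Delta-1)\}$. The latter set shrinks to $\{0\}$ as $\Delta$ grows, so the theorem applies for some $\Delta$.

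Every non-zero value of $\mathbb P_2$ is at least $2^{-\mathrm{poly}(n)}$, and the normalizing constant $\langle v|Q_n|v\rangle$ is computable in polynomial time. Stockmeyer's approximate counting [16], applied to the sampler with a sufficiently large polynomial $r$, therefore solves this problem in randomized polynomial time with an $\mathsf{NP}$ oracle. Toda's theorem [17] gives $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. ∎

### 5.2 A Lower Bound on Memory

A *classical recursive sampler with $s$ bits of memory* has steps $t=n,\dots,1$. Each step receives only an $s$-bit string from its predecessor, and may use fresh randomness and unlimited computation. It either fails, or outputs the row of $t$ and passes on an $s$-bit string.

For a fixed $\mathbf C^2$ sentence with cardinality constraints and non-negative weights, the domain recursion of [1] has this form with $s=O(n)$. It suffices to pass on the 1-types and truncated witness counts of the remaining elements, and the numbers of true atoms generated so far. The same holds for any reduct of its output.

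**Theorem 3.** *Let $p\ge0$ and $n\ge5$. A classical recursive sampler whose output, conditioned on not failing, has the distribution $\mathbb P_p$ of $\Gamma_\chi$ needs at least $\lfloor n/5\rfloor^2\log_2(3/2)$ bits of memory.*

*Proof.* Let $m=\lfloor n/5\rfloor$. For $x,y\subseteq[m]^2$, define a graph $H_{x,y}$ on vertices $a$, $b$ and $u_i,v_i,v'_i$ for $i\in[m]$, with the following edges:

- $u_iv_i$, $au_i$, $av'_i$, $bv_i$ and $bv'_i$ for all $i$;
- $u_iv'_j$ for $(i,j)\in x$;
- $v_iv'_j$ for $(i,j)\in y$.

Add $2m-2$ isolated vertices, and $n-5m$ leaves adjacent to $a$. The graph is tripartite. It has $n$ vertices, $n+|x|+|y|$ edges and $|x|+|y|+|x\cap y|$ triangles. The independent sets of its complement $G_{x,y}$ are the cliques of $H_{x,y}$, so
$$\chi(G_{x,y})=1-|x\cap y|.$$

Let the $u_i$ be the $m$ largest elements of $[n]$. Then the first $m$ rows to be output depend only on $x$, and the other rows depend only on $y$. For an $s$-bit string $\omega$, let $\mathcal X_\omega$ contain those $x$ whose rows the first $m$ steps can output while passing on $\omega$. Let $\mathcal Y_\omega$ contain those $y$ whose rows the remaining steps can output from $\omega$.

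The graph $G_{x,y}$ is a possible output exactly when $(x,y)\in\mathcal X_\omega\times\mathcal Y_\omega$ for some $\omega$. These $2^s$ rectangles therefore cover all disjoint pairs and contain no pair with $|x\cap y|=1$. Kaibel and Weltge [18] proved that any such cover, for subsets of an $N$-element set, has at least $(3/2)^N$ rectangles. Here $N=m^2$. ∎

Consequently, no fixed $\mathbf C^2$ sentence with cardinality constraints and non-negative weights has the distribution proportional to $\chi(G)^2$ as its reduct for all large $n$.

## 6. All Other Exponents are Hard for Quantum Samplers

**Theorem 4.** *Let $p\ge0$ be a real number that is not a positive even integer. If $p$-WFOMS on $\Gamma_\chi$ has a quantum high-precision lifted sampler, then $\mathsf{CH}=\mathsf{PP}$.*

For these $p$ the function $|u|^p$ is singular at zero. A finite difference isolates the singularity and turns it into a test for zero. Let $k=\lceil p\rceil+1$ and
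$$h(u):=\sum_{j=0}^k(-1)^j\binom kj|u+j|^p.$$

**Lemma 6.** *There are integers $u_0$ and $c\ge1$ such that $\kappa:=h(u_0)\ne0$ and $|h(u_0+u)|\le c|\kappa|/|u|$ for all integers $u\ne0$.*

*Proof.* If $h$ vanished on $\mathbb Z$, then $|u|^p$ would agree on $\mathbb Z$ with a polynomial $f$. The identities $f(2u)=2^pf(u)$ and $f(1)=1$ would force $p$ to be an integer and $f(u)=u^p$. Then $f(-1)=1$ would make $p$ even, and $f(0)=0$ would make it positive. So $u_0$ exists.

By the mean value theorem for finite differences, $h(u)=O(|u|^{p-k})=O(1/|u|)$ as $|u|\to\infty$. This gives $c$. ∎

*Proof of Theorem 4.* It suffices to show that $\mathsf{PP}^{\mathsf{PP}}\subseteq\mathsf{PP}$. Take $\mathcal L$, $g$, $m$ and $\vartheta$ as in Fact 3, and fix an input $x$. We may assume $0\le\vartheta(x)\le2^m+1$. Let $z$ be the number of $y$ with $g(x,y)=0$. The odd integer $2z-2\vartheta(x)+1$ is positive exactly when $x\in\mathcal L$.

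Put $L=8c\,2^m$. By Lemma 5, for a single $n$ polynomial in $|x|$, we can construct graphs $G_{y,j}$ and $G_j$ on $[n]$, for $0\le j\le k$, with
$$|\chi(G_{y,j})|=|u_0+j+L\,g(x,y)|,\qquad|\chi(G_j)|=|u_0+j|.$$
For a distribution $P$ on graphs, define
$$\Phi(P):=\sum_{j=0}^k(-1)^j\binom kj\Big(2\sum_{y\in\{0,1\}^m}P[G_{y,j}]-(2\vartheta(x)-1)P[G_j]\Big).$$
For the target distribution,
$$\frac{Z_n}{\kappa}\Phi(\mathbb P_p)=\frac2\kappa\sum_yh\big(u_0+L\,g(x,y)\big)-2\vartheta(x)+1.$$
By Lemma 6, this differs from $2z-2\vartheta(x)+1$ by at most $2\cdot2^m c/L=1/4$.

Let $\widetilde{\mathbb P}$ be the output distribution of the sampler. Replacing $\mathbb P_p$ by $\widetilde{\mathbb P}$ changes the left-hand side by at most $Z_n2^{k+m+3-r}/|\kappa|$. By (5), this is at most $1/4$ for a suitable polynomial $r$. Hence
$$x\in\mathcal L\iff\operatorname{sgn}(\kappa)\,\Phi(\widetilde{\mathbb P})>0.$$

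Suppose that the sampler's circuit has $s$ gates, with all measurements deferred to the end. Each amplitude, multiplied by $2^s$, is a sum over computation paths of efficiently computable Gaussian integers. So $4^s\widetilde{\mathbb P}[G]$ is a $\mathsf{GapP}$ function of the circuit and of $G$, as in [19]. By the closure properties of $\mathsf{GapP}$, the function $x\mapsto\operatorname{sgn}(\kappa)\,4^s\,\Phi(\widetilde{\mathbb P})$ is in $\mathsf{GapP}$. Therefore $\mathcal L\in\mathsf{PP}$. ∎

## 7. Complexity Discussion

The table shows whether every instance of $p$-WFOMS has a high-precision lifted sampler. The answers are the same for $\mathbf{UFO}^2$, $\mathbf{FO}^2$ and $\mathbf C^2$, with or without cardinality constraints.

| Exponent | Classical | Quantum |
|---|---|---|
| $p\in\{2,4,6,\dots\}$ | No, unless $\mathsf{PH}=\mathsf{AM}$ | Yes, even exactly |
| Any other $p\ge0$ | No, unless $\mathsf{PH}=\mathsf{AM}$ | No, unless $\mathsf{CH}=\mathsf{PP}$ |

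As in [1], the degree of the polynomial running time depends on the sentence. Here it also depends on $p$. It is large, and we make no claim that Algorithm 1 is practical.

Theorems 2 and 4 use outputs of exponentially small probability. They do not exclude samplers with constant or inverse-polynomial error, or exact samplers whose running time is polynomial only in expectation.

## 8. Related Work

The domain recursion sampler is due to Wang et al. [1]. Zou et al. [4] recently reduced its cost to $O(n^2)$ unit-cost operations per sample after polynomial preprocessing. Both works assume non-negative weights. Negative and complex weights are established tools for lifted counting [2, 3, 20]. Squaring a signed model to obtain a distribution is the idea behind Born machines and squared circuits [21, 22]. The matrix $1-|x\cap y|$ in Theorem 3 is the usual source of separations between signed and non-negative representations [22, 23].

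The closest quantum result that we know is that of Fefferman and Umans [24]. They sample a point with probability proportional to $|f|^2$, where $f$ is a homogeneous multilinear polynomial with coefficients $0$ and $1$ whose monomials can be indexed efficiently. The coordinates range over roots of unity, or over sums of independent signs. This covers Example 1 for $p=2$, where they also give conjectural evidence for hardness at inverse-polynomial error. Their construction uses the orthogonality of distinct monomials. Theorem 1 needs no orthogonality, so it also covers fourth powers of permanents, the overlapping vectors of Section 4.1, and constraints on the output such as 3-regularity. Their class includes the Hamiltonian cycle polynomial, which we do not treat. Wong et al. [25] prepare states with complex amplitudes in quasipolynomial time under a zero-freeness condition, which we do not require.

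Turning a sequence of linear maps into isometries is the principle behind the sequential generation of matrix product states [26]. The cost of that method is polynomial in the dimension of the carried register, which is exponential here. Our contribution is to carry it out on invariant operators, and to do so exactly. Permutation symmetry has been exploited before in quantum circuits through the Schur transform [27], and in classical simulation [28]. Lemma 3 is built from linear combinations of unitaries [29] and oblivious amplitude amplification [8, 9].

The proof of Theorem 2 follows the connection between zero probabilities and $\mathsf{C_=P}$ found by Fenner et al. [30]. Theorem 4 is in the spirit of the results that closure properties of $\mathsf{GapP}$ collapse counting classes [31], and of the lowness argument of [19]. Aaronson [32] studied the power gained by changing the exponent in the measurement rule of quantum mechanics. We keep the usual rule and ask which exponents it can reproduce.

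## 9. Conclusion and Future Work

Negative weights on hidden predicates lead to a well-defined sampling problem. Unless the polynomial hierarchy collapses, classical lifted sampling does not extend to it, even for $\mathbf{UFO}^2$. Quantum domain recursion solves it for all of $\mathbf C^2$ with cardinality constraints when the exponent is a positive even integer. Unless the counting hierarchy collapses, these are the only such exponents.

Two questions remain open. The first is whether $1$-WFOMS has a quantum lifted sampler under the promise $W\ge0$. Theorem 1 covers marginal weights that are squared absolute values of other marginal weights, while Theorem 4 uses a marginal weight of both signs. The second is to classify the individual sentences with negative weights that do have classical samplers, as the Skolemizations of $\mathbf{FO}^2$ sentences do.

## Appendix A. The Spin Form

*Proof of Lemma 1.* As in [1], express all quantifiers through quantifiers $\exists_{=h}$, and name the quantified subformulas from the inside out by fresh predicates. This gives a sentence
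$$\forall x\forall y:\varphi(x,y)\ \land\bigwedge_{j\in[m]}\forall x:\big(A_j(x)\Leftrightarrow\exists_{=h_j}y:R_j(x,y)\big)\tag{6}$$
with $\varphi$ quantifier-free. A closed subformula is also named by a unary predicate, which is then constant. The fresh predicates are hidden and have weights $1$. Each model of $\Gamma$ has exactly one expansion to a model of (6), so $W$ is unchanged.

**Counting quantifiers.** With the convention $0^0=1$, define
$$f_h(e,z):=z^{-h}\sum_{r=0}^h\frac{(-1)^{h-r}}{r!\,(h-r)!}\,(rz)^e=\left\{{e\atop h}\right\}z^{e-h}.$$
The Stirling number on the right is $0$ for $e<h$ and $1$ for $e=h$. So $f_h(e,z)$ is a polynomial in $z$ whose constant term is $1$ if $e=h$ and $0$ otherwise.

For a structure $\mu$, let $e_{ij}$ be the number of $R_j$-successors of $i$. Let $f(\mu,z)$ be the product, over $i\in[n]$ and $j\in[m]$, of $f_{h_j}(e_{ij},z)$ if $A_j(i)$ holds and of $1-f_{h_j}(e_{ij},z)$ otherwise. This is a polynomial in $z$ of degree at most $mn^2$, and $f(\mu,0)$ is the truth value of the second part of (6). Lagrange interpolation gives rationals $\alpha_z$, independent of $\mu$, with
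$$f(\mu,0)=\sum_{z\in[mn^2+1]}\alpha_zf(\mu,z).$$

**Cardinality constraints.** The truth value of $\Upsilon$ is a function of $(|P_1|,\dots,|P_M|)\in\{0,\dots,n^2\}^M$ for a fixed $M$. By inverting a tensor power of a Vandermonde matrix, we can write it as
$$\sum_{\mathbf y\in[n^2+1]^M}\beta_{\mathbf y}\prod_{l\in[M]}y_l^{|P_l|}$$
with rational $\beta_{\mathbf y}$. Let $k$ range over the pairs $(z,\mathbf y)$, and put $c_k=\alpha_z\beta_{\mathbf y}$. There are polynomially many pairs, and the coefficients are computable in polynomial time.

**Factorization.** Fix $k$. The factor of $f(\mu,z)$ indexed by $(i,j)$ is a sum over $r\in\{0,\dots,h_j,*\}$ of terms $\gamma\,\xi^{e_{ij}}$. Here $\xi=rz$ for numerical $r$, and $\xi=1$ for $r=*$, which accounts for the constant in $1-f_{h_j}$. The coefficient $\gamma$ depends only on $j$, $r$, $z$ and the truth value of $A_j(i)$.

Let a spin consist of a 1-type over the full vocabulary and a choice of $r$ for each $j$. Given the spins, $\xi^{e_{ij}}$ is a product with one factor for each true atom $R_j(i,i')$. The weight of $\mu$, the monomial in $\mathbf y$ and the truth value of $\forall x\forall y:\varphi$ are likewise products of factors that belong to single elements or to unordered pairs.

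Let $a_k(s,\tau)$ be the product of the factors of an element with spin $s$ if $\tau$ is the visible part of its 1-type, and $0$ otherwise. Let $b_k(s,s',\pi)$ be the product of the factors of a pair with spins $s,s'$, summed over the full 2-tables with visible part $\pi$. This definition does not depend on the order of the pair, so $b_k(s,s',\pi)=b_k(s',s,\pi^\top)$. Distributivity gives (2). ∎

## Appendix B. Missing Proofs on Invariant Operators

### B.1 Approximate Square Roots

*Proof of Lemma 2.* The minimal polynomial of $Q$ has rational coefficients, simple real roots, and polynomial degree and bit size. Let $\lambda_1,\dots,\lambda_h$ be its non-zero roots. By the standard root bounds [33], they are at most $2^{\rm poly}$, and at distance at least $2^{-\rm poly}$ from zero and from each other. They can be approximated to any given number of bits in polynomial time.

Consider the polynomial of degree at most $h$ that maps $0$ to $0$ and each $\lambda_i$ to $\sqrt{\lambda_i}$. By Lagrange's formula and the bounds above, its coefficients can be approximated to polynomially many bits in polynomial time. This yields a rational polynomial $P$ with
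$$P(0)=0,\qquad|P(\lambda_i)-\sqrt{\lambda_i}|\le\delta\sqrt{\lambda_i}\quad\text{for all }i.$$
The operator $F=P(Q)$ satisfies the required inequalities.

For the pseudoinverse, take the minimal polynomial of $F$, remove the factor $x$ if it is present, and normalize the result to the form $1-x\,q(x)$. Then $q(\nu)=1/\nu$ at every non-zero eigenvalue $\nu$ of $F$. Hence $F^+=F\,q(F)^2$. ∎

### B.2 Exact Circuits

We first give an exact form of the linear combination technique of [29].

**Lemma 7.** *Given circuits encoding $B_1,\dots,B_N$, positive rationals $\gamma_1,\dots,\gamma_N$, and rationals $0<\theta_1<\theta_2\le1/\sum_l\gamma_l$, one can compute in polynomial time a rational $\theta\in[\theta_1,\theta_2]$ and a circuit encoding $\theta\sum_l\gamma_lB_l$.*

*Proof.* Let $q$ be a common denominator of the $\gamma_l$. Choose $r$ with $q2^{-r}\le\theta_2-\theta_1$, and let $\theta$ be an integer multiple of $q2^{-r}$ in $[\theta_1,\theta_2]$. The numbers $m_l=2^r\theta\gamma_l$ are integers with sum at most $2^r$. Split the values of $r$ fresh ancillas into intervals of lengths $m_1,\dots,m_N$ and a remainder.

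Apply $\tilde H$ to each of these ancillas. Run the $l$-th circuit controlled on the $l$-th interval, and flip one further ancilla on the remainder. Then apply $\tilde H^{-1}$ to each of the $r$ ancillas. The encoded operator is $\sum_lm_l2^{-r}B_l$. ∎

The next lemma shows that an invariant operator is a combination of simple circuits with only polynomially large coefficients.

**Lemma 8.** *Given an invariant operator $X$, one can compute in polynomial time positive rationals $\gamma_l$ and circuits encoding operators $B_l$ such that $X=\sum_l\gamma_lB_l$ and $\sum_l\gamma_l\le\Lambda\|X\|$.*

*Proof.* Let $\varepsilon=1/(2(t+1)D)$. Since $d$ is fixed, we can construct a set $\mathcal N$ of polynomially many circuits on $\log_2d$ qubits such that every $g\in U(d)$ is within $\varepsilon$ of a phase multiple of some $u\in\mathcal N$. To do so, apply the approximation algorithm of Section 2.2 to the exponentials of a sufficiently fine grid of bounded skew-Hermitian matrices.

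Suppose first that $K'=1$, and allow arbitrary complex entries. By Schur–Weyl duality [34], there is an orthogonal decomposition $(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$ in which
$$g^{\otimes t}=\bigoplus_\lambda\rho_\lambda(g)\otimes I,\qquad X=\bigoplus_\lambda X_\lambda\otimes I.$$
The $\rho_\lambda$ are pairwise inequivalent irreducible unitary representations of $U(d)$, and $\sum_\lambda(\dim V_\lambda)^2=D$. Define
$$f(g):=\sum_\lambda\dim V_\lambda\cdot\operatorname{tr}\big(X_\lambda\rho_\lambda(g)^\dagger\big).$$
Then $|f(g)|\le D\|X\|$. The Schur orthogonality relations give
$$X=\int_{U(d)}f(g)\,g^{\otimes t}\,dg$$
for the Haar probability measure.

In this integral, replace $g^{\otimes t}$ by the $t$-th tensor power of a phase multiple of a member of $\mathcal N$ that is within $\varepsilon$ of $g$. The result is a combination of the operators $u^{\otimes t}$ whose coefficients have total absolute value at most $D\|X\|$. It differs from $X$ by an invariant operator of norm at most $t\varepsilon D\|X\|\le\|X\|/2$. Repeating the argument on the difference and summing the geometric series, we obtain
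$$X=\sum_{u\in\mathcal N}\zeta_u\,u^{\otimes t},\qquad\sum_u|\zeta_u|\le2D\|X\|.$$

For general $K'$, expand $X=\sum_PP\otimes X_P$ over the $K'^2$ Pauli operators on the first factor. Each $X_P=K'^{-1}\operatorname{tr}_1\big((P\otimes I)X\big)$ is invariant and has norm at most $\|X\|$. Apply the previous case to each $X_P$, and split the coefficients into real and imaginary parts. This writes $X$ as a non-negative combination of the operators
$$\mathrm i^a\,P\otimes u^{\otimes t}\qquad(0\le a\le3,\ u\in\mathcal N),$$
with total coefficient at most $2\sqrt2\,K'^2D\|X\|\le\Lambda\|X\|$. Each of these operators has an exact circuit.

It remains to find such a combination. Minimize the sum of the non-negative coefficients, subject to equality with $X$ in the real and imaginary parts of its $K'^2D$ listed entries. This is a rational linear program of polynomial size, so a rational optimum can be computed in polynomial time. Discard the terms with coefficient zero. ∎

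*Proof of Lemma 3.* Let $j=4\Lambda+1$ and $s_0=\sin(\pi/2j)$, so that $s_0<1/(2\Lambda)$. Since $\|X\|\le2$, Lemmas 8 and 7 give a circuit encoding $B=\theta_0X$ for a known rational $\theta_0\in[(1-\eta)s_0,s_0]$. Every non-zero singular value $s$ of $B$ satisfies $|s-s_0|\le2\eta s_0$.

By Fact 1 we can encode $Y=B\,P(B^\dagger B)$. The function $\sin(j\arcsin s)$ equals $1$ at $s_0$, and its derivative is at most $2j$ in absolute value on $[0,1/2]$. So it maps the non-zero singular values of $B$ to within $4j\eta s_0\le2\pi\eta$ of $1$, and it maps $0$ to $0$. As $X$ and $Y$ have the same singular vectors,
$$\|X-Y\|\le(2\pi+1)\eta\le8\eta.$$

We now remove this error. The operator $Y$ is invariant, and its entries can be computed exactly in polynomial time. Lemma 8 applied to $X-Y$ gives the exact identity
$$X=Y+\sum_l\gamma_lB_l,\qquad\sum_l\gamma_l\le8\eta\Lambda.$$
We have a circuit for every operator on the right. Since $1-8\eta\Lambda\le1/(1+8\eta\Lambda)$, Lemma 7 yields a circuit encoding $\theta X$ with $\theta\in[1-9\eta\Lambda,\,1-8\eta\Lambda]$. ∎
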